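\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Near-Optimal Query Complexity for Reconstructing\\ Hypergraphs of Logarithmic Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many additive queries are needed to reconstruct a hidden
weighted hypergraph whose rank is allowed to grow. Let $G$ have $n$
vertices, at most $m$ edges, rank at most $d$, and arbitrary weights
from an arbitrary field. We prove that a randomized adaptive algorithm
can find the edges of $G$ and their weights with
$$
2^{o(d)}\,(m+4^d)\log^3 m+dm\lceil\log n\rceil
$$
queries. In earlier bounds for arbitrary weights, $m$ is multiplied by
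a factor exponential in $d$. For every rank $d\le\frac12\log m$ our
bound matches the information theoretic bound up to a factor
$m^{o(1)}$.

We also prove that the base $4$ cannot be lowered below $2.16$. In
particular, at rank $0.92\log m$ reconstruction needs $m^{1.02}$
queries, although $O(m^{0.92})$ queries decide whether the hypergraph
is empty.
\end{abstract}

\section{Introduction}
Let $G=(V,E,w)$ be a hidden hypergraph on a known set $V$ of $n$
vertices, whose edges carry nonzero weights from a field $\FF$. We are
told that $G$ has at most $m$ edges and that its {\it rank}, the size
of its largest edge, is at most $d$. An {\it additive query} names a
set $S\subseteq V$ and receives
$$
Q_G(S)=\sum_{e\in E,\ e\subseteq S}w(e).
$$
The problem is to determine $E$ and $w$ with few queries. An algorithm
is {\it adaptive} if a query may depend on earlier answers. A
randomized algorithm must succeed with probability at least $2/3$ on
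every hypergraph. Logarithms are to base $2$.

Let $N$ be the number of subsets of $V$ of size at most $d$. For
$m\le N/2$, counting the unweighted hypergraphs gives the lower bound
\begin{equation}\label{info}
\Omega\left(\frac{m\log (N/m)}{\log m}\right).
\end{equation}
Constant rank is well understood. After work on graphs by Grebinski
and Kucherov \cite{GK} and by Choi and Kim \cite{CK}, Bshouty and
Mazzawi \cite{BM} showed that for every constant $d$ and arbitrary
real weights, $O(m\log n/\log m)$ non-adaptive queries suffice.

The constant hidden in \cite{BM} is at least exponential in $d$. To
our knowledge, every bound for arbitrary weights has such a factor.
Random queries and a union bound give $O(2^d\,dm\log n)$, and over $\R$
so does the sparse Fourier algorithm of \cite{AZKK}. For efficient
algorithms over $\FF_2$ see \cite{B}.

The factor is caused by weights that cancel. When there are no
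cancellations, $O(mn)$ queries suffice for any rank \cite{CH,W}.
Erginbas, Kang, Polito and Ramchandran \cite{EKPR} recently improved
this to $O(dm\log(n/d))$, assuming that no nonempty set of weights has
sum zero. With cancellations some exponential cost is unavoidable. For
$m\ge2^{d/2}$, merely deciding whether $G$ is empty takes
$\Omega(2^d)$ queries \cite{CDGK,RB}. The question is whether this
cost must be paid for every edge, or only once.

We show that it is paid only once. For every field there is a
randomized adaptive algorithm that asks
$$
2^{o(d)}\,(m+4^d)\log^3 m+dm\lceil\log n\rceil
$$
queries (Theorem~\ref{main}). For $d\le\frac12\log m$ this is
$m^{1+o(1)}\log n$, which is within $m^{o(1)}$ of (\ref{info}). At
$d=\frac12\log m$ the earlier bound is more than $m^{3/2}$.

One might expect the true answer to be about $m+2^d$, the size of the
hypergraph plus the cost of testing emptiness. This is false. We show
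that hypergraphs with $2.12^d$ edges can require $2.16^d$ queries
(Theorem~\ref{lower}). Hence the largest rank at which
$m^{1+o(1)}\log n$ queries suffice lies between $0.5\log m$ and
$0.92\log m$. We do not determine the exact constant. As in \cite{BM},
our upper bound is an existence result about the number of queries,
and we claim no bound on the running time.

\begin{figure}[t]
\begin{center}
\begin{tabular}{l|c|c|c|}
 & Weights & Queries & Source\\ \hline
{\bf Constant rank} & real & $O(m\log n/\log m)$ & \cite{BM}\\ \hline
{\bf Any rank} & no cancellation & $O(dm\log(n/d))$ & \cite{EKPR}\\
 & any field & $O(2^d\,dm\log n)$ & random queries\\
 & any field & $(m+4^d)^{1+o(1)}\log n$ & Theorem~\ref{main}\\ \hline
{\bf Lower bounds} & any field & $\Omega(2^d)$ & \cite{CDGK,RB}\\
 at $m=2.12^d$ & any field & $2.16^d$ & Theorem~\ref{lower}\\ \hline
\end{tabular}
\caption{Query complexity of reconstructing weighted hypergraphs.}
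\end{center}
\end{figure}

The idea of the upper bound is the following. Consider the set of
queries on which our current guess is wrong. If a typical point of
this set has at most $2d$ neighbors outside it, then from one such
point we can explore a $4^{-d}$ fraction of the cube. Otherwise, the
errors are visible in many partial derivatives of $Q_G$. A query to a
derivative costs two queries, but an edge survives in at most $d$
derivatives. So above the threshold $2d$ it pays to learn a random
sample of the derivatives first. The base $4$ comes from this
threshold.

Several ingredients are known. We use the halving algorithm \cite{L},
hashing of variables as in \cite{BH}, and the minimax principle
\cite{Y}. Derivatives were used by Kaufman, Lovett and Porat
\cite{KLP} to describe polynomials that are rarely nonzero.
Lemma~\ref{sweep} is an algorithmic form of the entropy proof of the
edge isoperimetric inequality for the cube.

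Section~2 gives notation and tools. Section~3 proves the upper bound,
and Section~4 proves the lower bounds.

\section{Preliminaries}
This section restates the problem in terms of polynomials and collects
the tools that we need.

\subsection{Hypergraphs and Polynomials}
Let $V=[n]=\{1,\ldots,n\}$ and identify sets with points of
$\{0,1\}^n$. Then $Q_G$ is the polynomial
$f(x)=\sum_{e\in E}w(e)\prod_{q\in e}x_q$, and a query is an
evaluation of $f$. All polynomials are multilinear. Let $\cP(n,m,d)$
be the set of polynomials over $\FF$ in $n$ variables with degree at
most $d$ and at most $m$ monomials. We allow a constant term.

For a function $g:\{0,1\}^n\to\FF$ let $\mu(g)$ be the fraction of
points at which $g$ is nonzero. The following fact is standard.

\begin{lemma}\label{sz}
A nonzero polynomial $g$ of degree at most $d$ has $\mu(g)\ge2^{-d}$.
\end{lemma}

The derivative of a function $g$ is
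$\partial_qg=g|_{x_q=1}-g|_{x_q=0}$. We regard it as a function on
$\{0,1\}^n$ that does not depend on $x_q$. For $U\subseteq[n]$ put
$\partial_U=\prod_{q\in U}\partial_q$. The {\it $U$-subcube} through
$x$ consists of the points that agree with $x$ outside $U$. The value
$\partial_Ug(x)$ is a signed sum of the values of $g$ on this subcube.
The monomials of $\partial_Ug$ correspond to the monomials of $g$ that
contain all the variables in $U$.

\subsection{Learning from Counterexamples}
A {\it learner} for a target $g$ holds a hypothesis
$F:\{0,1\}^n\to\FF$, which can be any function. It changes $F$ only
when it receives a {\it counterexample}, that is, a pair $(x,g(x))$
with $F(x)\ne g(x)$. Put $\Lambda=\log(8N)=O(d\log(n+1))$.

\begin{lemma}\label{learner}
There is a deterministic learner that, for every $s\ge0$ and every
target in $\cP(n,s,d)$, can receive at most $\Lambda s$
counterexamples.
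\end{lemma}
\begin{proof}
For each set $E$ of monomials of degree at most $d$, let $L_E$ be the
affine space of linear combinations of $E$ that agree with the
counterexamples so far. Give $E$ the weight $(4N)^{-|E|}2^{\dim L_E}$,
or $0$ if $L_E$ is empty. The initial total weight is
$(1+1/(2N))^N<2$. We say that $E$ {\it votes} for $v$ at $x$ if $L_E$
is nonempty and all its members have value $v$ at $x$. Let $F(x)$ be a
value whose voters have the largest weight, or $0$ if nobody votes.

Consider a counterexample at $x$. The sets that voted for a wrong
value lose all their weight, and they carry at least half the weight
of the voters. Every set that did not vote loses at least half its
weight. So the total weight is at least halved. The set of monomials
of the target always has weight at least $(4N)^{-s}$. Hence the number
of counterexamples is strictly less than $1+s\log(4N)$.
\end{proof}

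\subsection{Box Queries}
Fix a partition of $[n]$ into $t$ {\it blocks}, possibly empty, and an
integer $k\le t$. A {\it box} is a subcube in which the variables of
$k$ blocks are free and all other variables are fixed. A {\it box
query} returns the restriction of $f$ to a box. Note that for
$|U|\le k$ every $U$-subcube lies in a box.

\begin{lemma}\label{box}
Let $f\in\cP(n,m,d)$, and suppose that each monomial of $f$ has at
most $b$ variables in each block. Then $Q$ adaptive box queries can be
simulated, with error probability at most $1/100$, by
$O(2^{bk}Q'\log Q')$ ordinary queries, where $Q'=Q+\Lambda m$.
\end{lemma}
\begin{proof}
Keep one learner for $f$, with hypothesis $F$. On any box, $f$ has
degree at most $bk$. To answer a box query, repeat the following
trial.

If $F$ has degree larger than $bk$ on the box, then some derivative of
$F$ of order $bk+1$ is nonzero at some point of the box. Querying the
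corresponding subcube gives a counterexample. Otherwise, query
$2^{bk}\lceil\ln(100Q')\rceil$ random points of the box. If one of
them is a counterexample, give it to the learner. If none is, answer
with the restriction of $F$.

There are at most $Q'$ trials in total. By Lemma~\ref{sz}, each gives
a wrong answer with probability at most $1/(100Q')$.
\end{proof}

\subsection{Sweeps}
Let $g:\{0,1\}^n\to\FF$ be any function. The {\it sweep of $g$ from
$y$} is the following random walk. Start at $y$ and visit each
coordinate once, in a fixed order, block after block. At coordinate
$q$, look at the current point and its neighbor in direction $q$. If
$g$ is nonzero at both, replace the $q$th coordinate by a fair coin.
Otherwise do not move, and call $q$ {\it stuck}.

For an integer $s\ge0$, let $p_s(g,y)$ be the probability that at most
$s$ coordinates are stuck. If $g(y)=0$ we set $p_s(g,y)=0$ instead.

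\begin{lemma}\label{sweep}
For every $y$ we have $\mu(g)\ge2^{-s}p_s(g,y)$. Also, for uniformly
random $y$,
$$
\E_y\,p_s(g,y)\ \ge\ \mu(g)-\frac1{2(s+1)}\sum_{q=1}^n\mu(\partial_qg).
$$
\end{lemma}
\begin{proof}
Let $S=\{x\mid g(x)\ne0\}$, and assume that $S$ is nonempty. A sweep
from $y\in S$ stays in $S$, and its endpoint determines the whole
path. A path with at most $s$ stuck coordinates has probability at
most $2^{s-n}$. So $p_s(g,y)\le|S|2^{s-n}$.

Each step preserves the uniform distribution on $S$. Thus, for $y$
uniform in $S$, the probability that $q$ is stuck is the fraction of
points of $S$ whose neighbor in direction $q$ is outside $S$. The
function $\partial_qg$ is nonzero at such a point and at its neighbor,
so this fraction is at most $\mu(\partial_qg)/(2\mu(g))$. Now apply
Markov's inequality.
\end{proof}

\subsection{Preliminary Results}
The next two lemmas let us assume that $n$ is small and that $f$ is
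drawn from a known distribution.

\begin{lemma}\label{hash}
An algorithm with $Q$ queries for $\cP(100(md)^2,m,d)$ gives an
algorithm with $Q+dm\lceil\log n\rceil$ queries for $\cP(n,m,d)$. The
error probability grows by at most $1/100$.
\end{lemma}
\begin{proof}
Put the variables independently into $100(md)^2$ classes at random,
and identify the variables in each class. At most $md$ variables occur
in $f$. With probability at least $0.99$ they fall into distinct
classes, and then the resulting polynomial $\bar f$ is $f$ with its
variables renamed. Reconstruct $\bar f$.

For each class $c$ that occurs in $\bar f$, choose an assignment to
the other classes at which $\partial_c\bar f\ne0$. Within $c$, set
each variable to the $j$th bit of its index. This query reveals the
$j$th bit of the index of the variable of $c$ that occurs in $f$.
\end{proof}

\begin{lemma}\label{minimax}
Suppose that for every finitely supported distribution on
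$\cP(n,m,d)$ some algorithm with $Q$ queries finds $f$ with
probability at least $\alpha$. Then some randomized algorithm with
$Q+m$ queries finds each $f\in\cP(n,m,d)$ with probability at least
$\alpha$.
\end{lemma}
\begin{proof}
It is enough to find the set of monomials. Querying each of them, in
order of size, then gives the coefficients. A deterministic algorithm
for this assigns to each sequence of answers an element of a finite
set, namely the next query or the output. So the deterministic
algorithms form a product $\Sigma$ of finite sets, which is compact.
Since $f$ takes finitely many values, success on $f$ depends on
finitely many coordinates of $\Sigma$.

By von Neumann's minimax theorem, for any finite set of targets there
is a distribution on $\Sigma$ that succeeds on each of them with
probability at least $\alpha$. The Radon probability measures on
$\Sigma$ form a weak-$*$ compact set, and each target imposes a closed
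condition. So one measure works for all targets.
\end{proof}

\section{Reconstructing Hypergraphs}
Our main result is the following.

\begin{theorem}\label{main}
Let $\FF$ be any field and let $m,d\ge2$. There is a randomized
adaptive algorithm that reconstructs any weighted hypergraph over
$\FF$ with $n$ vertices, at most $m$ edges and rank at most $d$, with
probability at least $0.9$, using at most
$$
2^{O(d^{3/4}\log d)}\,(m+4^d)\log^3m+dm\lceil\log n\rceil
$$
additive queries.
\end{theorem}

We deduce it from a statement about box queries.

\begin{lemma}\label{core}
Let $t\ge k\ge10$. Fix a partition of $[n]$ into $t$ blocks, and let
$f$ be drawn from a known finitely supported distribution on
$\cP(n,m,d)$. There is a strategy that finds $f$ with probability at
least $0.96$, and whose expected number of box queries is at most
$$
(m+4^d)\;t^{O(k)}\,\bigl(kd\log(nt)\bigr)^{O(1+d/k)}.
$$
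\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
First let $m=4^d$ and $n\le100(d4^d)^2$. If $d$ is bounded we query
all points, so assume that $d$ is large. Take
$$
k=\lceil d^{1/4}\rceil,\qquad t=2^{\lceil\sqrt d\,\rceil},\qquad
b=\lceil5\sqrt d\,\rceil,
$$
and put each variable in a random block. The probability that some
monomial has $b$ variables in one block is at most $4^dt(d/t)^b<0.01$.
Run the strategy of Lemma~\ref{core}, abort it if it exceeds $100$
times the bound on its expected cost, and simulate it by
Lemma~\ref{box}. This succeeds with probability at least $0.93$ and
uses
$$
T=4^d\,2^{O(d^{3/4}\log d)}
$$
queries. By Lemmas~\ref{minimax} and~\ref{hash}, for any $n\ge2$ there
is an algorithm for $\cP(n,4^d,d)$ with $O(T\log n)$ queries and
success probability at least $0.92$ on every target.

Repeat this algorithm $O(\log(1/\delta))$ times, and check each output
of degree at most $d$ at $O(2^d\log(1/\delta))$ random points. Call
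the resulting procedure {\sc Try}. It can be applied to any polynomial
$g$ of degree at most $d$. Except with probability $\delta$, it either
returns $g$ or reports failure, and it fails only if $g$ has more than
$4^d$ monomials.

Now let $m$ be arbitrary. By Lemma~\ref{hash} we may assume that
$n=100(md)^2$. We learn a polynomial $g$ in the variables
$x_1,\ldots,x_q$ recursively, starting with $g=f$. Let $g_i$ be $g$
with $x_{i+1},\ldots,x_q$ set to $0$. One query gives $g_0$. Suppose
that $g_i$ is known and $i<q$. By binary search find $i'\ge i$ such
that {\sc Try} succeeds on $g_{i'}-g_i$, and either $i'=q$ or {\sc
Try} fails on $g_{i'+1}-g_i$. Here $i'=i$ counts as a success. Now
$g_{i'}$ is known. If $i'<q$, recursively learn
$\partial_{i'+1}g_{i'+1}$, and continue from $g_{i'+1}$. Since
$g_{i'}$ is known, a query to this derivative costs only one query to
$g$.

Suppose that {\sc Try} never errs. When a recursive call is made, more
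than $4^d$ monomials of $g$ have their last variable in $(i,i'+1]$,
and these intervals are disjoint. The polynomials at any one depth of
the recursion have at most $m$ monomials in total, and those at depth
$d$ are constant. So there are at most $dm/4^d$ recursive calls and at
most $2dm/4^d+1$ binary searches. Taking $\delta=(md)^{-O(1)}$, the
number of queries is $O\bigl((dm/4^d+1)\,T\log^3(md)\bigr)$.
\end{proof}

The rest of this section proves Lemma~\ref{core}. Put
$$
\eta=\frac1{48\,d\,t\,2^k}.
$$
The {\it history} consists of all answers and coin tosses so far. The
strategy knows the distribution of $f$ given the history.

\subsection{Tasks and Potentials}
A {\it task of depth $i$} is a sequence $a=(U_1,\ldots,U_i)$ of
disjoint $k$-subsets of $[n]$. Let $V_a$ be their union and let
$f_a=\partial_{V_a}f$. The empty sequence is the {\it root}, and the
tasks $(a,U)$ are the {\it children} of $a$. Reading $f_a$ on a box
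costs at most $2^{ik}$ box queries.

At any time the {\it active} tasks form families
$\cA_0,\ldots,\cA_i$, where $\cA_0$ contains only the root, and every
task in another family is a child of a task in the preceding family.
Whenever a task $a$ is activated, it gets a new copy of the learner of
Lemma~\ref{learner}, with target $f_a$. We write $F_a$ for its
hypothesis and $r_a=f_a-F_a$ for its error.

The state is {\it settled} if for every active task $a$ and every box
$C$,
\begin{equation}\label{settled}
\Pr[\,f_a\ne F_a\text{ somewhere on }C\mid\text{history}\,]\le\eta.
\end{equation}
The procedure {\sc Settle} does the following while some $a$ and $C$
violate (\ref{settled}). It reads $f_a$ on $C$, and if it finds a
counterexample it gives one to the learner of $a$. Each reading gives
a counterexample or shrinks the support of the conditional
distribution, so the procedure stops.

In a settled state, for $|U|\le k$, the value $\partial_UF_a(x)$ is
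the unique most likely value of $\partial_Uf_a(x)$, and it is correct
with probability at least $1-\eta$. It follows that for an active task
$a$ of depth $i$:
\begin{itemize}
\item $r_a$ does not depend on the variables in $V_a$;
\item $r_{(a,U)}=\partial_Ur_a$ for every active child $(a,U)$;
\item $\partial_Ur_a=0$ if $d-ik<|U|\le k$.
\end{itemize}
For an active family $\cA$, a settled state and $0\le j\le k$, define
$$
\Phi_j(\cA)=\E\Bigl[\ \sum_{a\in\cA}\ \sum_{|U|=j}\mu(\partial_Ur_a)
\ \Big|\ \text{history}\Bigr].
$$
A term is zero unless $U\cap V_a=\emptyset$ and $|U|+|V_a|\le d$, so
$\Phi_j(\cA)\le n^d$.

Below we compare a fixed settled state with a later settled state.
Primes refer to the later state, and expectations are conditioned on
the earlier history. The next lemma says that any change of a
prediction is progress.

\begin{lemma}\label{progress}
If $\cA$ stays active between the two states, then for $0\le j\le k$,
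$$
\E\,\Phi_j'(\cA)\ \le\ \Phi_j(\cA)-\frac12\,\E\sum_{a\in\cA}
\sum_{|U|=j}\mu\bigl(\partial_U(F_a'-F_a)\bigr).
$$
\end{lemma}
\begin{proof}
Fix $a,U,x$, and let $v=\partial_UF_a(x)$ and $v'=\partial_UF'_a(x)$.
Condition on a later history in which $v'\ne v$. Then $v'$ is correct
with probability at least $1-\eta$, and $v$ is correct with
probability at most $\eta$. Hence
$$
\Pr[v\text{ is wrong}]-\Pr[v'\text{ is wrong}]\ \ge\
(1-2\eta)\Pr[v'\ne v].
$$
Sum over $a$ and $U$, and average over $x$.
\end{proof}

\subsection{The Strategy}
Put $\epsilon_i=2^{-d}\eta^i/100$ and
$$
R=\Bigl\lceil(2k+2)\ln\bigl(2n^{2d}/\epsilon_{\lfloor d/k\rfloor}^2\bigr)
\Bigr\rceil=(kd\log(nt))^{O(1)}.
$$
We define a recursive procedure {\sc Reduce}$(i)$, which is called
when the active families are $\cA_0,\ldots,\cA_i$. It first runs {\sc
Settle}. It then performs {\it steps}, each of which has a {\it
weight} and ends in a settled state. It stops as soon as
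$\Phi_0(\cA_i)\le\epsilon_i$ or the total weight of its steps is at
least $R$.

To describe a step, write $D=d-ik$ and $\Phi_j=\Phi_j(\cA_i)$. Look
for the smallest $j\in\{0,\ldots,k-1\}$ such that
\begin{equation}\label{poor}
(j+1)\Phi_{j+1}\le4(D-j)\Phi_j.
\end{equation}
If $D<k$ then $j=D$ satisfies (\ref{poor}). So if $j$ exists, then
$j\le D$ and $\Phi_j\ge4^j\binom Dj\Phi_0\ge\Phi_0$. If $j$ does not
exist, then $D\ge k$ and
\begin{equation}\label{rich}
\Phi_k>4^k\binom Dk\Phi_0.
\end{equation}

\medskip\noindent
{\bf Sampling step.} This step is performed if $j$ exists. Its weight
is $4^{-d}/(8d)$. Choose a uniformly random $X\in\{0,1\}^n$ and query
$f(X)$. Apply the following rules, in order of depth.
\begin{itemize}
\item The root {\it fires} if its hypothesis is wrong at $X$.
\item If a task $a$ fires, read $f_a$ on all the boxes that contain
$X$. There are at most $t^k$ of them.
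\item Let $|U|\le k$ and $U\cap V_a=\emptyset$. The pair $(a,U)$ fires
if $a$ fires, $\partial_Ur_a(X)\ne0$, and $X$ is the lexicographically
first point of its $U$-subcube at which $r_a$ is nonzero.
\item An active child $(a,U)$ fires if the pair $(a,U)$ fires.
\end{itemize}
The answers show which tasks and pairs fire. Every task $a$ that fires
has $r_a(X)\ne0$, and we give it the counterexample $(X,f_a(X))$.
Finally, run {\sc Settle}.

\medskip\noindent
{\bf Descending step.} This step is performed if $j$ does not exist.
Its weight is $1/4$. Put each child of each task of $\cA_i$ into a new
family $\cA_{i+1}$ independently with probability
$$
\rho=\frac{64k}{2^k\binom Dk}\le1.
$$
Activate $\cA_{i+1}$, run {\sc Reduce}$(i+1)$, and deactivate
$\cA_{i+1}$.

\medskip
A descending step needs $D\ge k$, so the depth never exceeds $d/k$.
The strategy activates the root, runs {\sc Reduce}$(0)$, and outputs a
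polynomial of degree at most $d$ that is closest, in Hamming distance,
to the hypothesis of the root.

\subsection{Correctness}
\begin{lemma}\label{reduce}
From any history, {\sc Reduce}$(i)$ ends with
$\E\,\Phi_0(\cA_i)\le2\epsilon_i$.
\end{lemma}
\begin{proof}
We use downward induction on $i$. We first show that for each step, of
weight $\gamma$, there is an index $j$ with
\begin{equation}\label{step}
\Phi_j\ge\Phi_0>\epsilon_i\qquad\text{and}\qquad
\E\,\Phi_j'\le(1-\gamma)\Phi_j.
\end{equation}

\medskip\noindent
{\bf Case 1}: A sampling step. Let $j$ be the index chosen in
(\ref{poor}).

Fix $f$, an active task $a$, a set $U$ of size at most $k$ disjoint
from $V_a$, and an assignment $y$ to the variables outside
$V_a\cup U$. We claim that if $\partial_Ur_a(y)\ne0$, then exactly one
extension $X$ of $y$ makes $(a,U)$ fire. This is clear for the root
and $U=\emptyset$. The claim for $(a,\emptyset)$ implies the claim for
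$(a,U)$. Indeed, the lexicographic rule determines $X$ on $U$, because
$r_a$ does not depend on $V_a$, and then the claim for $(a,\emptyset)$
determines $X$ on $V_a$. Finally, for an active child $a'=(a,U)$, the
claim for $(a',\emptyset)$ is the claim for $(a,U)$.

From now on sums range over $a\in\cA_i$ and sets $U$ of size $j$
disjoint from $V_a$. We write
$$
g=\partial_Ur_a,\qquad \hat g=\partial_U(F_a'-F_a),\qquad s=2(D-j).
$$
The number $p_s(g,X)$ does not depend on the coordinates in
$V_a\cup U$. So the claim gives
\begin{align*}
\E\sum_{(a,U)\text{ fires}}1&=2^{-(ik+j)}\,\Phi_j,\\
\E\sum_{(a,U)\text{ fires}}p_s(g,X)&=2^{-(ik+j)}\,\E\sum_{a,U}\E_y\,p_s(g,y).
\end{align*}
By Lemma~\ref{sweep} and (\ref{poor}),
$$
\E\sum_{a,U}\E_y\,p_s(g,y)\ \ge\ \Phi_j-\frac{(j+1)\Phi_{j+1}}{2(s+1)}
\ \ge\ \frac{\Phi_j}{s+1}\ \ge\ \frac{\Phi_j}{3d}.
$$

Now condition on the history at the end of the step. It determines
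$X$, the pairs that fired, and the functions $\hat g$. For a pair that
fired, run the sweeps of $g$ and of $\hat g$ from $X$ with the same
new coins. When the sweep of $\hat g$ starts a block $B$, take a box
through its current point in which $B$ and the blocks that meet $U$
are free. This is possible since $j+1\le k$. These $t$ boxes depend
only on the history and the new coins. So by (\ref{settled}), with
probability at least $1-t\eta$ we have $f_a=F'_a$ on all of them. In
that case $g=\hat g$ at every point that is inspected, and the two
sweeps coincide. Therefore
$$
p_s(\hat g,X)\ \ge\ \E[\,p_s(g,X)\mid\text{history}\,]-t\eta.
$$
We have $t\eta\le1/(12d)$ and $s+ik+j\le2d$. By the first part of
Lemma~\ref{sweep},
$$
\E\sum_{a,U}\mu(\hat g)\ \ge\ 2^{-s}\,\E\sum_{(a,U)\text{ fires}}p_s(\hat g,X)
\ \ge\ 2^{-s-ik-j}\Bigl(\frac1{3d}-t\eta\Bigr)\Phi_j
\ \ge\ \frac{4^{-d}}{4d}\,\Phi_j.
$$
Lemma~\ref{progress} now gives (\ref{step}).

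\medskip\noindent
{\bf Case 2}: A descending step. We take $j=k$, so that
$\Phi_j\ge\Phi_0$ by (\ref{rich}).

For a random function $h(a,x)$ write
$\langle h\rangle=\E\sum_{a\in\cA_i}\E_x\,h(a,x)$. For $a\in\cA_i$ and
$x\in\{0,1\}^n$ define
\begin{align*}
K(a,x)&=|\{U\ :\ |U|=k,\ \partial_Ur_a(x)\ne0\}|,\\
K_1(a,x)&=|\{U\ :\ (a,U)\in\cA_{i+1},\ \partial_Ur_a(x)\ne0\}|,\\
\hat K(a,x)&=|\{U\ :\ (a,U)\in\cA_{i+1},\ \partial_U(F_a'-F_a)(x)\ne0\}|,\\
Z(a,x)&=|\{U\ :\ (a,U)\in\cA_{i+1},\ \partial_Ur'_a(x)\ne0\}|,
\end{align*}
and let $\chi(a,x)$ be the indicator of $r'_a(x)\ne0$. Then
$\langle K\rangle=\Phi_k$ and $\langle K_1\rangle=\rho\Phi_k$. By
Lemma~\ref{progress}, $\langle\chi\rangle=\E\,\Phi_0'\le\Phi_0$.

By (\ref{rich}) we have $\rho\Phi_k\ge2\epsilon_i$. So the induction
hypothesis gives
$$
\langle Z\rangle\le2\epsilon_{i+1}\le\eta\rho\Phi_k.
$$
Since $F_a'-F_a=r_a-r_a'$, we have $|\hat K-K_1|\le Z$. The function
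$\hat K$ is determined by the final history, so (\ref{settled}) gives
$\langle\hat K\chi\rangle\le\eta\langle\hat K\rangle$. Hence
\begin{equation}\label{k1}
\langle K_1\chi\rangle\ \le\ \eta\bigl(\langle K_1\rangle+\langle Z\rangle\bigr)
+\langle Z\rangle\ \le\ 3\eta\rho\Phi_k.
\end{equation}

Put $\theta=2^{k-2}\binom Dk$, so that $\rho\theta=16k$. Given $f$,
the variable $K_1(a,x)$ is binomial with parameters $K(a,x)$ and
$\rho$. By the Chernoff bound, if $K>\theta$ then $K_1<\rho K/2$ with
probability at most $e^{-2k}$. Also, pointwise,
$$
K\chi\ \le\ \theta\chi+\frac2\rho K_1\chi
+K\cdot{\bf 1}[K>\theta,\ K_1<\rho K/2].
$$
Using (\ref{rich}), (\ref{k1}) and $6\eta\le2^{-k-3}$, we get
$$
\langle K\chi\rangle\ \le\ \theta\Phi_0+6\eta\Phi_k+e^{-2k}\Phi_k
\ \le\ 2^{-k-1}\Phi_k.
$$

Suppose that $\partial_Ur_a(x)\ne0$ but $\partial_U(F'_a-F_a)(x)=0$.
Then $\partial_Ur'_a(x)\ne0$, so $\chi=1$ at one of the $2^k$ points
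of the $U$-subcube through $x$. The function $\partial_Ur_a$ is
constant on this subcube. So such triples $(a,U,x)$ contribute at most
$2^k\langle K\chi\rangle\le\Phi_k/2$ to $\Phi_k$. It follows that
$$
\E\sum_{a\in\cA_i}\sum_{|U|=k}\mu\bigl(\partial_U(F'_a-F_a)\bigr)\ \ge\ \Phi_k/2,
$$
and Lemma~\ref{progress} gives (\ref{step}).

\medskip
It remains to combine the steps. Let
$$
\Psi=\prod_{j=0}^k(\epsilon_i+\Phi_j)^{1/(k+1)},\qquad\text{so that}\qquad
\epsilon_i\le\Psi\le2n^d.
$$
By Lemma~\ref{progress}, no $\epsilon_i+\Phi_j$ grows in expectation.
By (\ref{step}), in a step of weight $\gamma$ one of them shrinks in
expectation by a factor $1-\gamma/2$. H\"older's inequality gives
$\E\,\Psi'\le e^{-\gamma/(2k+2)}\Psi$. The weight of a step is known
before the step starts. So if $\omega$ is the total weight so far,
then $\Psi e^{\omega/(2k+2)}$ is a supermartingale. Hence the
probability that $\omega$ reaches $R$ is at most
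$$
\frac{2n^d}{\epsilon_i}\,e^{-R/(2k+2)}\ \le\ \frac{\epsilon_i}{n^d}.
$$
On this event $\Phi_0\le n^d$. Otherwise the procedure ends with
$\Phi_0\le\epsilon_i$.
\end{proof}

By Lemma~\ref{reduce}, the final hypothesis $F$ of the root satisfies
$\E\,\mu(f-F)\le2^{-d}/50$. So $\mu(f-F)<2^{-d-1}$ with probability at
least $0.96$. In that case the output is $f$, by Lemma~\ref{sz}.

\subsection{The Number of Queries}
One call of {\sc Reduce} makes at most $4R$ descending steps and at
most $8d4^dR$ sampling steps. So there are at most $(4R)^i$ calls of
depth $i$. The total number of the queries $f(X)$ that open the
sampling steps is therefore at most
\begin{equation}\label{cost1}
16\,d\,4^dR\,(4R)^{d/k}.
\end{equation}

We charge all other queries to counterexamples. Let $M_i$ be the total
number of monomials of the polynomials $f_a$, summed over all
activations of tasks $a$ of depth $i$. Then $M_0\le m$. A monomial of
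$f_a$ has degree at most $D$, so it survives in at most $\binom Dk$
children of $a$. Therefore
$$
\E\,M_{i+1}\ \le\ 4R\cdot\rho\binom Dk\cdot\E\,M_i\ =\ \frac{256kR}{2^k}\,\E\,M_i.
$$
By Lemma~\ref{learner}, the tasks of depth $i$ receive at most
$\Lambda M_i$ counterexamples. A task that fires reads at most $t^k$
boxes and receives a counterexample. A reading in {\sc Settle} gives a
counterexample with conditional probability greater than $\eta$. Each
reading at depth $i$ costs at most $2^{ik}$ box queries. So the
expected number of the remaining queries is at most
\begin{equation}\label{cost2}
\sum_{i\le d/k}2^{ik}\Bigl(t^k+\frac1\eta\Bigr)\Lambda\,\E\,M_i
\ \le\ 2\Bigl(t^k+\frac1\eta\Bigr)\Lambda\,m\,(256kR)^{d/k}.
\end{equation}
Adding (\ref{cost1}) and (\ref{cost2}) proves Lemma~\ref{core}, and
with it Theorem~\ref{main}. \qed

\section{Lower Bounds}
We show that the term $4^d$ in Theorem~\ref{main} cannot be replaced
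by the cost $2^d$ of testing emptiness.

\begin{theorem}\label{lower}
Let $\FF$ be any field, let $d$ be sufficiently large, and let
$n\ge2d$ and $m\ge2.12^d$. Every randomized adaptive algorithm that
reconstructs the weighted hypergraphs over $\FF$ with $n$ vertices, at
most $m$ edges and rank at most $d$ asks at least $2.16^d$ queries.
\end{theorem}
\begin{proof}
We use only $u=10\lfloor d/9\rfloor$ of the vertices. Let $Y$ be the
set of points of $\{0,1\}^u$ with exactly $u/2$ ones, so that
$|Y|\ge2^u/(u+1)$. Let $s=\lceil2^{0.47u}\rceil$. For each
$S\subseteq Y$ of size $s$, the indicator function of $S$ is
$$
{\bf 1}_S(x)=\sum_{y\in S}\ \prod_{y_q=1}x_q\prod_{y_q=0}(1-x_q).
$$
It has at most $s2^{u/2}$ monomials, no constant term, and integer
coefficients between $-s$ and $s$.

The binary entropy of $0.1$ is less than $0.469$. So the number of
monomials of degree greater than $0.9u$ is $r\le2^{0.469u}$. The
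coefficients of these monomials in ${\bf 1}_S$ can be chosen in at
most $(2s+1)^r\le2^{s-1}$ ways. Hence there is a family $\mathcal S$
of sets that all have the same such coefficients, with
$$
|\mathcal S|\ \ge\ 2^{1-s}\binom{|Y|}s\ \ge\ 2\Bigl(\frac{|Y|}{2s}\Bigr)^s.
$$
Fix $S_0\in\mathcal S$, and for $S\in\mathcal S$ let
$f_S={\bf 1}_S-{\bf 1}_{S_0}$, read over $\FF$. These polynomials are
distinct. They have degree at most $0.9u\le d$ and at most
$2s2^{u/2}\le2.12^d$ monomials.

Consider an algorithm with $Q$ queries, where we may assume $Q\ge s$.
Fix its coins so that it succeeds on at least half of the $f_S$. We
may assume that it never repeats a point of $\{0,1\}^u$. A query to
$f_S$ at $x$ only tells whether $x\in S$, and the answer is positive
at most $s$ times. Counting the possible sequences of answers,
$$
\Bigl(\frac{|Y|}{2s}\Bigr)^s\ \le\ \frac{|\mathcal S|}2\ \le\
\sum_{i=0}^s\binom Qi\ \le\ \Bigl(\frac{eQ}s\Bigr)^s.
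$$
So $Q\ge|Y|/(2e)$, which is larger than $s$. Since $2^{10/9}>2.16$, it
is also at least $2.16^d$ for large $d$.
\end{proof}

For $d=\lfloor0.92\log m\rfloor$ and large $m$ we have $2.12^d\le m$
and $2.16^d\ge m^{1.02}$. At this rank, by Lemma~\ref{sz},
$O(m^{0.92})$ random queries test emptiness.

Finally, we remark that Theorem~\ref{main} needs randomness. Let
$m\ge2^d$ and $n\ge m+d$, and put $h=\lfloor(d-1)/3\rfloor$ and
$v=\lfloor m/2^h\rfloor$. Run a deterministic algorithm on the empty
hypergraph. Consider the $\binom{d-1}h\ge3^h$ disjoint subcubes in
which $h$ of the first $d-1$ variables are fixed to $0$ and the rest
of them to $1$. Suppose that one of these subcubes contains fewer than
$v$ queries. Then some nonzero linear form in $v$ other variables
vanishes on those queries. Its product with the indicator of the
subcube is a nonzero member of $\cP(n,m,d)$ that vanishes on every
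query. So a deterministic algorithm needs at least
$3^hv=m\,2^{\Omega(d)}$ queries.

\begin{thebibliography}{99}
\bibitem{AZKK} A. Amrollahi, A. Zandieh, M. Kapralov and A. Krause.
Efficiently learning Fourier sparse set functions. {\em NeurIPS}, 2019.

\bibitem{B} N. H. Bshouty. Almost optimal proper learning and testing
polynomials. arXiv:2202.03207, 2022.

\bibitem{BH} N. H. Bshouty and L. Hellerstein. Attribute-efficient
learning in query and mistake-bound models. {\em J. Comput. Syst.
Sci.} 56, 1998.

\bibitem{BM} N. H. Bshouty and H. Mazzawi. Optimal query complexity
for reconstructing hypergraphs. arXiv:1001.0405, 2010.

\bibitem{CH} D. Chakrabarty and Z. Huang. Testing coverage functions.
{\em ICALP}, 2012.

\bibitem{CK} S. Choi and J. H. Kim. Optimal query complexity bounds
for finding graphs. {\em STOC}, 749--758, 2008.

\bibitem{CDGK} M. Clausen, A. Dress, J. Grabmeier and M. Karpinski. On
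zero-testing and interpolation of $k$-sparse multivariate polynomials
over finite fields. {\em Theoret. Comput. Sci.} 84, 1991.

\bibitem{EKPR} Y. E. Erginbas, J. S. Kang, E. Polito and K.
Ramchandran. Adaptive sparse M\"obius transforms for learning
polynomials. arXiv:2602.06246, 2026.

\bibitem{GK} V. Grebinski and G. Kucherov. Optimal reconstruction of
graphs under the additive model. {\em Algorithmica} 28, 2000.

\bibitem{KLP} T. Kaufman, S. Lovett and E. Porat. Weight distribution
and list-decoding size of Reed--Muller codes. {\em IEEE Trans. Inform.
Theory} 58, 2012.

\bibitem{L} N. Littlestone. Learning quickly when irrelevant
attributes abound: a new linear-threshold algorithm. {\em Machine
Learning} 2, 285--318, 1988.

\bibitem{RB} R. M. Roth and G. M. Benedek. Interpolation and
approximation of sparse multivariate polynomials over $GF(2)$. {\em
SIAM J. Comput.} 20, 1991.

\bibitem{W} C. Wendler, A. Amrollahi, B. Seifert, A. Krause and M.
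P\"uschel. Learning set functions that are sparse in non-orthogonal
Fourier bases. {\em AAAI}, 2021.

\bibitem{Y} A. C. Yao. Probabilistic computations: toward a unified
measure of complexity. {\em FOCS}, 1977.
\end{thebibliography}

\end{document}
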